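# Sharp Limits of Semi-implicit Branch Length Distributions on Jukes–Cantor Trees with Short Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian phylogenetic inference with semi-implicit branch length distributions (VBPI-SIBranch) comes within a few nats of the log marginal likelihood on standard benchmarks. We ask how small this gap can be when its networks and topology model are unrestricted. The data are $S$ sites on $N$ taxa, drawn from the Jukes–Cantor model used for inference, and $N,S\to\infty$ at any relative rate. Branch lengths are independent exponentials with mean $\mu/S$, for fixed $\mu$.

For the importance weighted objective with $K$ particles and $\log K=o(N/S)$, the optimal expected gap on a known topology is $(\kappa(\mu)+o(1))N/S$. This holds for every tree shape and every number $J$ of auxiliary samples. The positive constant comes from two site patterns with several most parsimonious reconstructions. For the objective without a reverse model, with $\log(K(J+1))=o(N)$, the optimum over all mixing distributions is $(\kappa_0(\mu)+o(1))N$, which a plain lognormal approximation already attains. Under an arbitrary topology prior, both formulas remain upper bounds and are accurate within factors $0.6$ and $0.96$. Under the benchmark prior, with uniform topologies and a fixed exponential rate, both expected gaps are at least linear in $N$ when $\log(K(J+1))=o(N)$.

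## 1 Introduction

Bayesian phylogenetic inference is increasingly applied to densely sampled pathogen genomes. The number of taxa may then exceed the number of sites, while a typical branch carries only a few substitutions. An approximation that is accurate on fifty taxa need not remain so at this scale.

Variational Bayesian phylogenetic inference (VBPI; Zhang and Matsen, 2019) pairs a distribution on topologies with independent lognormal branch lengths. Zhang (2020) enriched the branch length model with normalizing flows. Xie, Matsen, Suchard and Zhang (2024) instead used a semi-implicit hierarchy (Yin and Zhou, 2018). Their method, VBPI-SIBranch, maximizes either a multi-sample semi-implicit lower bound (MSILB) or a multi-sample importance weighted lower bound (MIWLB) with a learned reverse model. They show that both objectives increase to the same limit as auxiliary samples are added. They do not bound the distance to the log marginal likelihood.

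The closest earlier evidence on that distance is empirical. Fourment et al. (2020) found that independent gamma approximations work well on small trees. Clancy, Lyu and Roch (2025) proved that off-diagonal entries of the population Hessian are small in a two-state model with short branches, but the finite-sample version needs a number of sites exponential in the tree diameter. Sobolev and Vetrov (2019) argued that auxiliary samples drawn without a reverse model are ineffective in high dimension. Plummer (2025) gave obstructions to semi-implicit approximation, such as tail mismatch. Mean-field errors have been analyzed for Ising models (Jain et al., 2018), regression (Qiu, 2023) and mixed-membership models (Zhong et al., 2025). None of these results gives the optimal gap for a phylogenetic posterior of growing dimension.

In this work, we determine that gap for well-specified Jukes–Cantor data with a fixed expected number of substitutions per branch. The architecture of Xie et al. gives each edge its own independent noise, so its branch lengths are independent given the topology. We show that independence costs order $N/S$, and that MIWLB with unrestricted networks attains this cost. MSILB loses order $N$, even if its hidden variables are shared between edges. The lower bounds allow $e^{o(N/S)}$ particles and $e^{o(N)}$ samples respectively, and the constants are exact when the topology is known. No relation between $N$ and $S$ is assumed, and the posterior need not be asymptotically normal or concentrate on one topology.

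Section 2 fixes the model and the objectives. Section 3 reduces the problem to approximation by product distributions and defines the constants. Section 4 states the theorems, and Section 5 discusses their scope. Longer proofs are in the appendices.

## 2 Background

### 2.1 Bayesian Phylogenetic Inference

An unrooted binary topology $\tau$ on $N$ taxa is drawn from a prior $\Pi$. Its $2N-3$ branch lengths $q=(q_e)$ are i.i.d. exponential. An alignment $Y$ of $S$ independent sites then evolves under the Jukes–Cantor model. We write $P$ for this joint law, which both generates the data and defines the posterior. A *known topology* means that $\Pi$ is a point mass.

In the *short-branch regime*, $\mathbb E q_e=\mu/S$ for a fixed $\mu>0$, and we put $\theta=\mu/(1+\mu)$. Limits are taken along arbitrary sequences with $N,S\to\infty$. The prior $\Pi$ and the sample sizes $K\ge1$, $J\ge0$ may vary along the sequence.

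### 2.2 Semi-implicit Branch Length Distributions

A particle consists of $\tau\sim Q(\tau)$, $z^0\sim Q(z|\tau)$, $q\sim Q(q|\tau,z^0)$, and $J$ independent draws $z^i\sim R(z|\tau,q)$ from a reverse model. With $K$ independent particles, MIWLB is

$$
L_w^{K,J}=\mathbb E\log\frac1K\sum_{k=1}^K\frac{P(Y,\tau^k,q^k)}{Q(\tau^k)\widehat Q^k},
\qquad
\widehat Q=\frac1{J+1}\sum_{i=0}^J\frac{Q(q,z^i|\tau)}{R(z^i|\tau,q)}.
$$

MSILB, denoted $L^{K,J}$, is the case $R(z|\tau,q)=Q(z|\tau)$.

We call a model *edgewise* if it has the following form.

- The hidden variables $z_e$ are independent standard Gaussian vectors.
- Given $z$, the $q_e$ are independent lognormals whose parameters are functions of $(\tau,e,z_e)$.
- The reverse model is diagonal Gaussian, and the parameters for $z_e$ are functions of $(\tau,e,q_e)$.

The model of Xie et al. is edgewise, because the noise enters after message passing. Every edgewise model satisfies

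$$
Q(q|\tau)=\prod_e\int Q(q_e|\tau,z_e)Q(z_e)\,dz_e. \tag{1}
$$

## 3 Methodology

### 3.1 Optimal Gaps

Let $\mathcal P$ be the class of product distributions and $\mathcal L$ the class of products of lognormals. For either class $\mathcal F$, put

$$
G_{\mathcal F}(\pi)=\inf_{Q\in\mathcal F}\mathrm{KL}(Q\|\pi).
$$

**Definition 1 (Optimal Gaps).** Each gap $\Delta(Y)$ in the table is the infimum of $\log P(Y)$ minus the objective. The infimum runs over all topology distributions and all listed branch length models, with arbitrary measurable functions in place of networks. We associate a class $\mathcal F$ and a sample count $M$ with each gap.

| Gap | Objective | Branch length models | $\mathcal F$ | $M$ |
|---|---|---|---|---|
| $\Delta_w$ | MIWLB | Edgewise | $\mathcal P$ | $K$ |
| $\Delta_s$ | MSILB | Any mixing law, conditional in $\mathcal L$ | $\mathcal L$ | $K(J+1)$ |
| $\Delta_f$ | MSILB | Any mixing law, conditional in $\mathcal P$ | $\mathcal P$ | $K(J+1)$ |

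Lower bounds on these gaps apply to every choice of networks and training procedure.

### 3.2 Reduction to Product Distributions

**Proposition 1.** *For each gap and all $K,J$,*

$$
\Delta(Y)\le\sum_\tau P(\tau|Y)\,G_{\mathcal F}\big(P(q|\tau,Y)\big).
$$

The proof is in Appendix B.1. For a converse we use the resampling view of importance weighting (Cremer et al., 2017; Domke and Sheldon, 2018) and the finite-mixture view of the semi-implicit bound (Molchanov et al., 2019). The term $\log(J+1)$ is the familiar ceiling on contrastive estimates of mutual information (Poole et al., 2019).

**Proposition 2.** *For each gap, each $Y$, and all $A\ge1$ and $\epsilon>0$, there are a distribution $\nu(\tau,q|Y)$ and distributions $Q_{\tau,Y}\in\mathcal F$ with*

$$
\mathrm{KL}\big(\nu(\tau,q|Y)\|P(\tau,q|Y)\big)
+A\,\mathbb E_{\nu(\tau|Y)}\mathrm{KL}\big(\nu(q|\tau,Y)\|Q_{\tau,Y}\big)
\le\Delta(Y)+A\log M+\epsilon.
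$$

*Proof.* Fix a model with gap $\gamma\le\Delta(Y)+\epsilon$. Move $z^0$ to a uniformly random position $I$ among the hidden variables, which leaves the weight unchanged. A particle $x=(\tau,q,z^{0:J})$ then has law $\bar Q=Q(\tau)\widehat Q\prod_iR(z^i|\tau,q)$. Its weight divided by $P(Y)$ is $w=\bar P/\bar Q$, where $\bar P=P(\tau,q|Y)\prod_iR(z^i|\tau,q)$.

Select a particle $k$ with probability proportional to its weight, and let $\bar w$ be the mean of the $K$ values of $w$. On its support, the law of $(k,x^{1:K})$ has density $1/\bar w$ with respect to $K^{-1}\bar P(x^k)\prod_{l\ne k}\bar Q(x^l)$. The divergence between these two laws is $-\mathbb E\log\bar w=\gamma$. Hence the law $\bar\nu$ of the selected particle satisfies $\mathrm{KL}(\bar\nu\|\bar P)\le\gamma$. Moreover, the law of the selected pair $(x,I)$ is at most $K$ times the law of a single pair, so their divergence is at most $\log K$.

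For $\Delta_w$, take the $(\tau,q)$ marginal of $\bar\nu$ and use (1) and the chain rule.

For MSILB, let $U=(z^{0:J},I)$. The chain rule gives

$$
\mathbb E\,\mathrm{KL}\big(\bar\nu(q|\tau,U)\|Q(q|\tau,z^I)\big)\le\log K.
$$

Under $\bar P$, the hidden variables are independent of $q$ given $\tau$. Conditioning further on $I$ adds a mutual information of at most $\log(J+1)$, so

$$
\mathrm{KL}\big(\bar\nu(\tau)\|P(\tau|Y)\big)+\mathbb E\,\mathrm{KL}\big(\bar\nu(q|\tau,U)\|P(q|\tau,Y)\big)\le\gamma+\log(J+1).
$$

Add $A$ times the first inequality to the second. For each $\tau$, fix a value of $U$ at which the combined conditional divergence is at most its mean. ∎

### 3.3 Ambiguous Sites

On short branches the likelihood is dominated by most parsimonious reconstructions (MPRs), a classical observation (Felsenstein, 2004). When a site has a unique MPR, the leading term of its likelihood factorizes over edges. Two patterns of parsimony score two have several MPRs. Below, a subtree is constant if all its leaves share a state.

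- **Type 3.** The three subtrees at an internal node are constant, with three distinct states. An MPR changes two of the three incident edges.
- **Type 4.** An internal edge meets edges $1,2$ at one end and $3,4$ at the other. The four subtrees are constant, with states $a,b,a,b$ and $a\ne b$. An MPR changes edges $\{1,3\}$ or $\{2,4\}$.

The *location* of a pattern is its node, or its internal edge together with one of the two pairings of the adjacent edges. Put

$$
f_3(y)=y_1y_2+y_1y_3+y_2y_3,\qquad f_4(y)=y_1y_3+y_2y_4.
$$

For $j\in\{3,4\}$ and $n\in\mathbb Z_{\ge0}^j$, define a density on $(0,\infty)^j$, its gap, and a weight:

$$
\pi_{j,n}(y)\propto f_j(y)\prod_i y_i^{n_i}e^{-y_i},\qquad
g_j(n)=G_{\mathcal P}(\pi_{j,n}),
$$

$$
\omega_j(n)=\tfrac23\theta^2f_j(n+\mathbf 1)\prod_i(1-\theta)\theta^{n_i}.
$$

Here $n_i$ will count the changes on edge $i$ at the other sites. The weights sum to $\frac{10}3\mu^2$. Set

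$$
\kappa=\sum_{j,n}\omega_j(n)g_j(n),\qquad
\bar\kappa=\sum_{j,n}\omega_j(n)\big(1-e^{-g_j(n)}\big).
$$

The density $\pi_{j,n}$ is a mixture of at most three products and is not itself a product. Thus $0<g_j(n)\le\log3$, by (4) and Lemma 4 below. It follows that $0<0.6\kappa<\bar\kappa\le\kappa<\infty$.

## 4 Results

### 4.1 The Importance Weighted Lower Bound

**Theorem 1.** *In the short-branch regime, let $\Delta$ be $\Delta_w$ or $\Delta_f$, and suppose $\log M=o(N/S)$. For every sequence of topology priors,*

$$
(\bar\kappa-o(1))\frac NS\le-\log\mathbb Ee^{-\Delta}\le\mathbb E\Delta\le(\kappa+o(1))\frac NS.
$$

*For a known topology, $\mathbb E\Delta=(\kappa+o(1))N/S$. The upper bound holds without the condition on $M$.*

For $\Delta_w$ there is no condition on $J$. With $K=1$, its expectation tends to zero if and only if $N/S\to0$. With any fixed $K$, it tends to zero in mean if $N/S\to0$ and to infinity in probability if $N/S\to\infty$. The latter follows from Markov's inequality:

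$$
P(\Delta_w\le aN/S)\le\exp\{-(\bar\kappa-a-o(1))N/S\}.
$$

The proof also identifies a change that removes the leading term. If arbitrary dependence is allowed within connected blocks of $O(\log^2S)$ edges, the optimal expected gap of the ordinary evidence lower bound (ELBO) is $O(N/(S\log S))$.

### 4.2 The Semi-implicit Lower Bound

Let

$$
r_n=\log n!-(n+\tfrac12)\log(n+1)+n+1-\tfrac12\log2\pi
$$

be the remainder in Stirling's formula, which is positive and decreasing. Set

$$
\kappa_0=2\sum_{n\ge0}(1-\theta)\theta^nr_n,\qquad
\bar\kappa_0=2\sum_{n\ge0}(1-\theta)\theta^n(1-e^{-r_n}).
$$

Since $r_0=0.0810\ldots$, we have $\bar\kappa_0>0.96\kappa_0$. At $\mu=1$, $\kappa_0\approx0.113$.

**Theorem 2.** *In the short-branch regime, suppose $\log(K(J+1))=o(N)$. For every sequence of topology priors,*

$$
(\bar\kappa_0-o(1))N\le-\log\mathbb Ee^{-\Delta_s}\le\mathbb E\Delta_s\le(\kappa_0+o(1))N.
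$$

*For a known topology, $\mathbb E\Delta_s=(\kappa_0+o(1))N$. A diagonal lognormal model without hidden variables attains the upper bound.*

For fixed $K,J$, the optimal MSILB gap therefore exceeds the optimal MIWLB gap by a factor of order at least $S$. This agrees qualitatively with Table 1 of Xie et al., although their prior is outside our regime. There, MSILB improves the ELBO of VBPI by about half a nat at most, while MIWLB gains up to $3.5$ nats.

### 4.3 The Benchmark Prior

Xie et al. use uniform topologies and exponential branch lengths of rate $10$. Under such a prior, longer alignments do not remove the gap.

**Theorem 3.** *Let $\Pi$ be uniform and let the exponential rate $\lambda>0$ be fixed. For each of the three gaps, if $N,S\to\infty$ and $\log M=o(N)$, then $\liminf\mathbb E\Delta/N>0$.*

## 5 Conclusion

For well-specified Jukes–Cantor data with short branches, the two objectives of VBPI-SIBranch have different limits. MSILB keeps a loss of order $N$ from the lognormal shape unless it uses exponentially many samples. MIWLB can remove that loss, and its remaining error comes from sites with tied parsimony reconstructions. With a fixed number of particles, it passes from asymptotically exact to arbitrarily inaccurate as the number of taxa outgrows the number of sites. Sharing hidden variables between nearby edges while keeping a reverse model is a natural next step.

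**Limitations.** The constants are asymptotic for fixed $\mu$, and we have not evaluated $g_j(n)$ numerically. For an unknown topology we only bracket them. The upper bounds ignore amortization and optimization error. Theorem 3 relies on rare long edges and gives no useful numerical constant. Our lower bounds do not cover normalizing flows or MIWLB with shared hidden variables.

## A Details of Ancestral Histories

We use standard properties of KL divergence. In particular, divergence from a product is at least the sum of the marginal divergences (*superadditivity*), and

$$
\mathbb E_\nu F\le\mathrm{KL}(\nu\|P)+\log\mathbb E_Pe^F. \tag{2}
$$

Sections A.2 and A.3 assume the short-branch regime with $S$ large. Constants $C$ there depend only on $\mu$.

### A.1 Histories and Blocks

Identify the nucleotides with $\mathbb Z_2^2$. A *history* $H$ assigns a sequence $H_v$ to every node. The *increment* of an edge $uv$ at site $s$ is $H_{u,s}+H_{v,s}$, and the edge *changes* if this is nonzero.

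Given $(\tau,q)$, the increments are independent. Each is nonzero with probability $p(q_e)=\frac34(1-e^{-4q_e/3})$, and is then uniform on three values. The sequence at any one node is uniform and independent of the increments. Thus, given $\tau$, the pairs (length, increments) are i.i.d. across edges.

Since $qe^{-q}\le p(q)\le q$ and $1-p(q)\ge e^{-q}$,

$$
q^ne^{-Sq}\le p(q)^n(1-p(q))^{S-n}\le q^n\qquad(0\le n\le S). \tag{3}
$$

Directly from the definition of $G_{\mathcal F}$,

$$
\pi\ge c\pi'\quad\Longrightarrow\quad G_{\mathcal F}(\pi)\le G_{\mathcal F}(\pi')+\log(1/c). \tag{4}
$$

Given a set $X=X(\tau)$ of internal nodes, split each of them into three leaves. This cuts $\tau$ into binary trees, possibly single edges, called *blocks*. Let $W_b$ be the sequences at the leaves of block $b$, and let $W=(W_b)$, which includes $Y$. Then $P(q|\tau,W)=\prod_bP_{W_b}(q_b)$, where $P_{W_b}$ is the posterior for the block as a separate tree.

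Since $P(q|\tau,Y)\ge P(W|\tau,Y)P(q|\tau,W)$, inequality (4) gives

$$
\mathbb E\,G_{\mathcal F}\big(P(q|\tau,Y)\big)\le\mathbb E\sum_bG_{\mathcal F}(P_{W_b})+\mathrm{Ent}(W|\tau,Y), \tag{5}
$$

where $\mathrm{Ent}$ is Shannon entropy.

### A.2 Disagreement between Histories

Suppose two single-site histories agree on the leaves. A component with $k$ nodes of their disagreement set has $k+2$ boundary edges. Each of these changes in at least one of the histories, and different components have disjoint boundaries.

The first lemma combines a Peierls count with the exchangeability of the truth and a posterior draw (Nishimori, 2001).

**Lemma 1.** *For each fixed $\tau$, $\mathrm{Ent}(W|\tau,Y)\le C|X|\log S/S$.*

*Proof.* Given $(\tau,Y)$, draw $H'$ from the posterior independently of $H$. Given $\tau$, it has the same law as $H$. If $H_{v,s}\ne H'_{v,s}$, then $v$ lies in a connected set of $k$ internal nodes at least half of whose boundary edges change at $s$ in one history. There are at most $9^k$ such sets. At one site, edges change independently with probability at most $\mu/S$. Hence

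$$
P(H_{v,s}\ne H'_{v,s})\le2\sum_{k\ge1}9^k2^{k+2}(\mu/S)^{\lceil k/2\rceil+1}\le CS^{-2}.
$$

Fano's inequality bounds the conditional entropy of $H_{v,s}$ by $CS^{-2}\log S$. Sum over $v\in X$ and all sites. ∎

The next lemma applies to distributions chosen by the optimizer.

**Lemma 2.** *Let $H,H'$ be random histories on a random $\tau$ that agree on the leaves. Suppose the laws of $(\tau,H)$ and $(\tau,H')$ each have divergence at most $D$ from the model. Put $V^*=\{v:H_v\ne H'_v\}$. Then $\mathbb E|V^*|\le C(D+N/S)$. If $D=O(N)$, then $\mathbb E|V^*|=o(N)$.*

*Proof.* **Step 1.** Call two distinct edges *close* if a path of at most 14 edges contains both. Fix a site. Let $F$ be the union of the close pairs whose two edges both change in $H$ or both change in $H'$. Let $U_i$ be the set of disagreeing nodes at distance at least $i$ from every endpoint of an edge in $F$. We claim that

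$$
|U_i|\le\tfrac67|U_{i-1}|\qquad(i\ge1). \tag{6}
$$

Take a component of $U_i$ with $k$ nodes. With its boundary edges it forms a tree on $2k+2$ nodes. No boundary edge lies in $F$, so those that change in $H$ have outer endpoints at pairwise distance at least 15. If there are at least two, the balls of radius 7 around these endpoints in this tree are disjoint and have at least 8 nodes each. Their number is therefore at most $\max\{1,(k+1)/4\}$. The same holds for $H'$.

Thus at least $k/2$ of the $k+2$ boundary edges change in neither history. Their outer endpoints disagree, and so lie in $U_{i-1}\setminus U_i$. Summing over components gives $|U_i|/2\le3(|U_{i-1}|-|U_i|)$, which is (6). Since $|U_0\setminus U_1|\le2|F|$,

$$
|U_i|\le14(6/7)^i|F|\qquad(i\ge0).
$$

**Step 2.** For a close pair, let $n_{ef}$ count the sites at which both edges change. Put $c(H)=\sum n_{ef}$ and $c^*(H)=\sum\mathbf 1\{n_{ef}\ge1\}$. Summing over sites gives

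$$
|V^*|\le28\big(c(H)+c(H')\big). \tag{7}
$$

Separating the nodes within distance $i$ of some site's set $F$ from the remaining nodes also gives

$$
|V^*|\le C2^i\big(c^*(H)+c^*(H')\big)+28(6/7)^i\big(c(H)+c(H')\big). \tag{8}
$$

**Step 3.** Each edge lies in a bounded number of close pairs. The $O(N)$ close pairs can therefore be split into a bounded number of classes of disjoint pairs. Under $P(\cdot|\tau)$, the counts within a class are independent. For any $\phi\ge0$, Hölder's inequality and (2) yield

$$
\mathbb E\sum\phi(n_{ef})\le CD+CN\log\mathbb E_Pe^{\phi(n_{ef})}.
$$

Choose $\beta$ with $e^\beta=1+1/(2\mu)$. Using $e^a\le1+ae^a$ and $p(q)\le\min\{q,1\}$,

$$
\mathbb E_Pe^{\beta n_{ef}}
\le\mathbb E e^{Sp(q_e)p(q_f)/(2\mu)}
\le1+\mathbb E\Big[\frac{Sq_eq_f}{2\mu}e^{Sq_e/(2\mu)}\Big]
=1+\frac{2\mu}S.
$$

So $\mathbb Ec\le C(D+N/S)$ for both histories, and (7) proves the first claim.

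Next take $\phi(n)=\mathbf 1\{n\ge1\}\log S$. Since $P(n_{ef}\ge1)\le\mu^2/S$, we get $\mathbb Ec^*\le C(D+N)/\log S$. In (8), let $S\to\infty$ and then $i\to\infty$ to obtain the second claim. ∎

### A.3 Small Trees

**Lemma 3.** *A column of parsimony score at most two has a unique MPR unless it is of type 3 or 4. In those cases its location is unique, and its MPRs are exactly those listed in Section 3.3.*

*Proof.* Two distinct MPRs together change at most four edges. Their disagreement set is therefore a single component of one or two nodes, and the score is two.

Suppose the component has one node. Changes outside its three edges are shared by both MPRs. A shared change would leave only two changes to cover three edges, so there is none. The three subtrees are thus constant, and score two forces three distinct states.

Suppose it has two nodes. Each of the four boundary edges changes in exactly one MPR, and no other edge changes. Both nodes then have a state $a$ in one MPR and a state $b$ in the other. Two subtrees are constant in each state. Subtrees at the same end have different states, since otherwise the score would be one.

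Conversely, both patterns have score two and possess the listed MPRs. We have shown that any two MPRs are listed for a common location. The two changed edges of an MPR determine that location, so it is the same for all of them. ∎

**Lemma 4.** *Let $\pi$ be a density on $(0,\infty)^j$ with $G_{\mathcal F}(\pi)<\infty$. Suppose $\pi_i\to\pi$ in total variation (TV), and the TV distance from $\rho_i$ to $\mathcal F$ tends to zero. Then $\liminf\mathrm{KL}(\rho_i\|\pi_i)\ge G_{\mathcal F}(\pi)$. Also, $G_{\mathcal F}(\pi)>0$ if $\pi\notin\mathcal F$.*

*Proof.* Along a subsequence with bounded divergence, (2) shows that $(\rho_i)$ is tight. By joint lower semicontinuity, a weak limit $\rho$ has $\mathrm{KL}(\rho\|\pi)$ at most the limiting divergence. So $\rho$ has a density. It is a weak limit of members of $\mathcal F$, and hence belongs to $\mathcal F$: limits of products are products, and nondegenerate limits of lognormals are lognormal. Applying this to a minimizing sequence shows that the infimum is attained, which gives the last claim. ∎

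A *$\delta$-certificate* for a block is a function $\xi(W_b)\in[0,2]$, determined by the increments on that block, such that

$$
\mathrm{KL}(\rho\|P_{W_b})\ge\xi(W_b)
$$

for every $\rho$ within TV distance $\delta$ of $\mathcal F$.

**Lemma 5.** *Let $\mathcal F=\mathcal P$. The following hold uniformly over binary trees with $k\le\log^2S$ internal nodes and alignment $W$.*

*(a) $\mathbb E\,G_{\mathcal P}(P_W)\le(\kappa+o(1))k/S$.*

*(b) For every $\epsilon>0$ there is $\delta>0$ such that, for large $S$, some $\delta$-certificate satisfies*

$$
\mathbb E\xi\ge(\kappa-\epsilon)\frac{(k-1)_+}S,\qquad
\mathbb E(1-e^{-\xi})\ge(\bar\kappa-\epsilon)\frac{(k-1)_+}S.
$$

*Proof.* The case $k=0$ is trivial. Write $G=G_{\mathcal P}$, and let $\tilde O$ hide powers of $\log S$. The total length $\Lambda=\sum_eq_e$ satisfies $\mathbb E\Lambda^a=\tilde O(S^{-a})$ for fixed $a\ge1$. Given the number of changes on each edge, the lengths are independent. Thus $P_W$ is a mixture of at most $(S+1)^{2k+1}$ products, and (4) gives

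$$
G(P_W)\le B:=(2k+1)\log(S+1).
$$

**Step 1: frequency of ambiguous sites.** Call a history *crowded* if one site has at least three changes or two sites each have at least two. This has probability at most $\mathbb E(S\Lambda^3+S^2\Lambda^4)=\tilde O(S^{-2})$.

Call $W$ *simple* if all columns have score at most one, except possibly one column of score two. An uncrowded history gives a simple alignment. A simple $W$ has *label* $(j,n)$ if it has a column of type $j$, and $n_i$ score-one columns place their change on the $i$th edge at that column's location.

Fix a location and $n$. Let $E_s$ be the event that both of the following hold.

- Among the $j$ edges, exactly one listed pair changes at site $s$, with different increments if $j=3$ and equal increments if $j=4$.
- For every $i$, edge $i$ changes at exactly $n_i$ other sites.

On uncrowded histories, $\sum_s\mathbf 1_{E_s}$ is the indicator of label $(j,n)$ at this location, by Lemma 3. Crowded histories contribute at most $S\,\mathbb E(\Lambda^3+S\Lambda^4)=\tilde O(S^{-2})$ to its expectation, even after summing over $n$.

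The variables $x_i=Sq_i$ are exponential with mean $\mu$. By dominated convergence,

$$
S^2P(E_1)\to c_j\,\mathbb E\Big[f_j(x)\prod_i\frac{e^{-x_i}x_i^{n_i}}{n_i!}\Big],
\qquad c_3=\tfrac23,\quad c_4=\tfrac13.
$$

For $a\in\{0,1\}$, we have $\mathbb E[x_i^{m+a}e^{-x_i}/m!]=(1-\theta)\theta^m(\theta(m+1))^a$. The limits are therefore $\omega_3(n)$ and $\omega_4(n)/2$. The sums over $n$ converge in the same way, so the convergence holds in $\ell^1$.

There are $k$ locations of type 3 and $2(k-1)$ of type 4. With $k_3=k$ and $k_4=k-1$,

$$
P(\text{label }(j,n))=\frac{k_j}S\big(\omega_j(n)+\varepsilon_{j,n}\big),
\qquad\sum_{j,n}|\varepsilon_{j,n}|=o(1). \tag{9}
$$

**Step 2: the parsimonious posterior.** Let $\mathcal M$ be the event that the history is an MPR at every site, and put $P_W^0=P(q|W,\mathcal M)$. For a simple unlabeled $W$, this is a product.

For label $(j,n)$, it is a product of one-dimensional laws and one $j$-dimensional law $\pi^S_{j,n}$. The latter is proportional to

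$$
\sum_{\{a,b\}}\prod_i p(q_i)^{m_i}(1-p(q_i))^{S-m_i}e^{-Sq_i/\mu},
\qquad m_i=n_i+\mathbf 1\{i\in\{a,b\}\},
$$

where the sum runs over the listed pairs.

Put $y=Sq/\theta$ and multiply this expression by $(S/\theta)^{2+\sum n_i}$. It converges pointwise to $f_j(y)\prod y_i^{n_i}e^{-y_i}$. By (3), it lies between this limit and $f_j(y)\prod y_i^{n_i}e^{-(1-\theta)y_i}$. After normalization, for fixed $(j,n)$,

$$
\pi^S_{j,n}\ge(1-o(1))\pi_{j,n}. \tag{10}
$$

This implies TV convergence and $\limsup G(\pi^S_{j,n})\le g_j(n)$. Also $G(\pi^S_{j,n})\le\log3$ always. Hence (9) gives

$$
\mathbb E[G(P_W^0);\,W\text{ labeled}]\le(\kappa+o(1))k/S. \tag{11}
$$

**Step 3: the other histories.** Put $\eta=P(\mathcal M^c|q,W)$ and $\bar\eta=\mathbb E[\eta|W]$. A single-site history that is not an MPR has at least two changes. If $W$ is labeled and $\mathcal M$ fails, the history is therefore crowded, so

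$$
\mathbb E[\bar\eta;\,W\text{ labeled}]=\tilde O(S^{-2}). \tag{12}
$$

Since $P_W\ge(1-\bar\eta)P_W^0$, we have $G(P_W)\le G(P_W^0)+2B\bar\eta$. This follows from (4) if $\bar\eta\le\frac12$, and from $G\le B$ otherwise. Thus (11) also holds for $P_W$. Nonsimple alignments contribute $\tilde O(S^{-2})$.

For simple unlabeled $W$, we have $dP_W^0/dP_W=(1-\eta)/(1-\bar\eta)$. Bounding KL by $\chi^2$ if $\bar\eta\le\frac12$, and using $G\le B$ otherwise, gives

$$
G(P_W)\le4B\,\mathbb E[\eta^2|W].
$$

It remains to show $\mathbb E\eta^2=\tilde O(S^{-3/2})$. Let $\eta_s$ be the probability, given $q$ and column $s$, that site $s$ is not an MPR. Given $q$, these variables are i.i.d. with mean at most $\Lambda^2$. Since $\eta\le\sum_s\eta_s$,

$$
\mathbb E[\eta^2|q]\le S^2\Lambda^4+S\,\mathbb E[\eta_1^2|q].
$$

For a column of score other than one, a history that is not an MPR has at least three changes. These columns contribute at most $\Lambda^3$ to $\mathbb E[\eta_1^2|q]$.

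By symmetry, $\eta_1$ is constant on the score-one columns of an edge $e$. Let $u\le\Lambda^2$ and $v=p(q_e)\prod_{f\ne e}(1-p(q_f))$ be the probabilities of producing such a column by a non-MPR and by an MPR. Their contribution is $u^2/(u+v)\le u^{3/2}v^{-1/2}$. If $\Lambda\le\frac12$, then $v\ge q_e/4$, so

$$
\mathbb E[\eta_1^2|q]\le\Lambda^3\Big(1+2\sum_eq_e^{-1/2}\Big).
$$

Hölder's inequality with exponents $3$ and $3/2$ bounds the mean of the right side by $\tilde O(S^{-5/2})$. Finally, $P(\Lambda>\frac12)=\tilde O(S^{-4})$. This proves (a).

**Step 4: the certificate.** Fix a finite set of labels and $\epsilon'\in(0,1)$. Set $\xi(W)=(1-\epsilon')g_j(n)$ if $W$ has a label $(j,n)$ in this set and $\bar\eta\le S^{-1/2}$. Otherwise set $\xi=0$. Adding a constant to a column does not alter $\xi$, so it is determined by the increments.

When $\xi>0$, the rescaled marginal of $P_W$ on the $j$ edges is within $o(1)$ of $\pi_{j,n}$ in TV, by (10). Data processing and Lemma 4 show that $\xi$ is a $\delta$-certificate for some $\delta>0$ and all large $S$.

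By (12), the condition on $\bar\eta$ removes probability $\tilde O(S^{-3/2})$. Taking the finite set large and $\epsilon'$ small, (9) gives (b). ∎

### A.4 Adding the Losses of the Blocks

For a law $\nu$ of $(Y,\tau,q)$ and distributions $Q_{\tau,Y}\in\mathcal F$, define

$$
D=\mathrm{KL}(\nu\|P),\qquad
T=\mathbb E_\nu\mathrm{KL}\big(\nu(q|\tau,Y)\|Q_{\tau,Y}\big).
$$

Assume both are finite. Write $D=D_0+D_1$, where $D_0$ is the divergence of the $(\tau,Y)$ marginals.

Extend $\nu$ by drawing $H\sim P(\cdot|\tau,q,Y)$. Then draw $H'\sim P(\cdot|\tau,Y)$, independently of $(q,H)$ given $(\tau,Y)$. The laws of $(\tau,q,H)$ and $(\tau,H')$ have divergences $D$ and $D_0$ from the model, so Lemma 2 applies in the short-branch regime.

**Lemma 6.** *For any cut sets $X(\tau)$ and any $\delta$-certificates $\xi_b$,*

$$
D\ge\mathbb E_{\nu(\tau)}\sum_b\mathbb E_P[1-e^{-\xi_b}|\tau]-C_\delta\big(T+\mathbb E_\nu|X\cap V^*|\big),
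$$

*where $C_\delta$ depends only on $\delta$. If $D_0=0$, then $1-e^{-\xi_b}$ may be replaced by $\xi_b$.*

*Proof.* Let $W,W'$ be the block alignments of $H,H'$. The law of $W$ given $(\tau,q,Y)$ is the same under $\nu$ and $P$. The chain rule, superadditivity and convexity give

$$
D_1\ge\mathbb E_\nu\mathrm{KL}\Big(\nu(q|\tau,W)\Big\|\prod_bP_{W_b}\Big)
\ge\mathbb E_\nu\sum_b\mathrm{KL}\big(\nu(q_b|\tau,Y,W_b)\|P_{W_b}\big). \tag{13}
$$

Condition on $(\tau,Y)$. Put $a_b=\nu(W_b\ne W_b')$, and let $t_b$ be the divergence of $\nu(q_b)$ from the corresponding marginal of $Q_{\tau,Y}$. Since $W_b$ and $W_b'$ are independent, some value $w$ has $\nu(W_b=w)\ge1-a_b$. It follows that $\nu(W_b'\ne w)\le2a_b$.

Suppose $a_b\le\delta/2$ and $t_b\le\delta^2/2$. By Pinsker's inequality, $\nu(q_b|W_b=w)$ is within TV distance $a_b+\sqrt{t_b/2}\le\delta$ of $\mathcal F$. The conditional mean of the $b$th term in (13) is then at least

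$$
(1-a_b)\xi_b(w)\ge\mathbb E_\nu\xi_b(W_b')-6a_b.
$$

Otherwise the term is nonnegative, while $\xi_b\le2\le4a_b/\delta+4t_b/\delta^2$.

We have $\mathbb E\sum_bt_b\le T$ by superadditivity. Each cut node meets three blocks, so $\mathbb E\sum_ba_b\le3\mathbb E|X\cap V^*|$. Therefore

$$
D_1\ge\mathbb E_\nu\sum_b\xi_b(W_b')-C_\delta\big(T+\mathbb E_\nu|X\cap V^*|\big).
$$

If $D_0=0$, then $(\tau,H')$ follows the model and we are done. In general, the certificates are independent under $P(\cdot|\tau)$. Applying (2) given $\tau$ to $-\sum_b\xi_b$ yields

$$
D_0+\mathbb E_\nu\sum_b\xi_b(W_b')\ge\mathbb E_{\nu(\tau)}\sum_b-\log\mathbb E_P[e^{-\xi_b}|\tau].
$$

Now use $-\log x\ge1-x$. ∎

## B Theoretical Results

### B.1 Proof of Proposition 1

Take $Q(\tau)=P(\tau|Y)$. For MSILB, choose a conditional that ignores $z$ and apply Jensen's inequality.

For MIWLB, Jensen's inequality gives $L_w^{K,J}\ge L_w^{1,J}$. Sobolev and Vetrov (2019, Section 3) prove that $L_w^{1,J}$ is nondecreasing in $J$ when the reverse density is positive. It thus suffices to fix $\tau$ and approach the ELBO of any product distribution with finite ELBO by $L_w^{1,0}$.

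**Step 1.** Work with $y=\log q$. The posterior log density $\psi(y)$ is continuous, and $|\psi(y)|\le C(1+\sum_e(|y_e|+e^{y_e}))$ with $C$ depending on the fixed data and model.

Modify the product in three ways. Condition it on a large box, convolve each factor with a narrow continuous kernel of compact support, and mix each factor with a small weight $\epsilon$ of the standard normal. Each operation lowers the ELBO by arbitrarily little. For the first this follows from dominated convergence. For the others, entropy is concave and $\mathbb E\psi$ changes continuously.

Each factor is now the law of $\Psi(z)$, for a standard normal $z$ and an increasing $C^1$ map $\Psi$ with $\Psi'>0$. In the upper tail, $\epsilon\bar\Phi(\Psi(z))=\bar\Phi(z)$, where $\bar\Phi$ is the normal tail function. Mills' ratio gives $\Psi(z)/z\to1$ and $\Psi'(z)\to1$. The lower tail is the same. Hence $\Psi'$ is bounded above and away from zero.

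**Step 2.** On each edge take $y=\Psi(z)+\sigma\zeta$ with $\zeta$ standard normal. Put $\hat z=\Psi^{-1}(y)$ and $R(z|y)=\mathcal N(\hat z,\sigma^2/\Psi'(\hat z)^2)$. Any further hidden coordinates are ignored, with reverse law equal to their prior. This model is edgewise.

By the mean value theorem, for some $\tilde z$ between $z$ and $\hat z$,

$$
\log\frac{R(z|y)}{Q(y|z)}=\log\Psi'(\hat z)+\frac{\zeta^2}2\Big(1-\frac{\Psi'(\hat z)^2}{\Psi'(\tilde z)^2}\Big).
$$

As $\sigma\to0$, its mean tends to $\mathbb E\log\Psi'(z)$ by dominated convergence. Adding the entropy of $z$ gives the entropy of $\Psi(z)$. The term $\mathbb E\psi(y)$ also converges, since each $\Psi$ is Lipschitz. Thus $L_w^{1,0}$ tends to the required ELBO. ∎

### B.2 Proof of Theorem 1

**Step 1: upper bound.** Let $m=\lfloor\log^2S\rfloor$, and root the tree of internal nodes. Repeatedly choose a lowest node whose remaining subtree has at least $m$ nodes, add it to $X$, and delete that subtree. Then $|X|\le N/m$, and every block has fewer than $m$ internal nodes. Proposition 1, (5), and Lemmas 1 and 5(a) give

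$$
\mathbb E\Delta\le(\kappa+o(1))\frac NS+O\Big(\frac N{S\log S}\Big).
$$

If arbitrary laws are allowed within blocks, only the second term remains, as claimed in Section 4.1. The middle inequality of the theorem is Jensen's.

**Step 2: choice of $\nu$.** Take $\nu(Y)\propto P(Y)e^{-\Delta(Y)}$, so that

$$
\mathrm{KL}(\nu(Y)\|P(Y))+\mathbb E_\nu\Delta=-\log\mathbb Ee^{-\Delta}.
$$

Apply Proposition 2 with $\epsilon=o(N/S)$, and with $A\to\infty$ slowly enough that $A\log M=o(N/S)$. Then

$$
D+AT\le-\log\mathbb Ee^{-\Delta}+o(N/S). \tag{14}
$$

By Step 1, $D=O(N/S)$ and $T=o(N/S)$. Lemma 2 gives $\mathbb E_\nu|V^*|=O(N/S)$.

For a known topology, take $\nu(Y)=P(Y)$ instead. Then $D_0=0$, and the same statements hold with $\mathbb E\Delta$ on the right of (14).

**Step 3: lower bound.** We use Baker's (1994) shifting technique. Fixing ancestral states on one depth class also appears in Foroughmand-Araabi and Goliaei (2026).

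Root $\tau$ at an internal node and put $\ell=\lfloor\log_2\log S\rfloor$. For $0\le a<\ell$, let $X_a$ be the set of internal nodes whose depth is congruent to $a$ modulo $\ell$. Each block has $k_b\le3\cdot2^\ell\le\log^2S$ internal nodes. Counting the internal edges with no endpoint in $X_a$ gives

$$
\sum_b(k_b-1)_+\ge N-3-3|X_a|.
$$

Apply Lemma 6 with the certificates of Lemma 5(b), and average over $a$. The sets $X_a$ partition the internal nodes, so for small $\epsilon>0$,

$$
D\ge(\bar\kappa-\epsilon)\frac{N-3-3N/\ell}S-C_\delta\Big(T+\frac{\mathbb E_\nu|V^*|}\ell\Big)
=(\bar\kappa-\epsilon-o(1))\frac NS.
$$

When $D_0=0$, the same holds with $\kappa$. Combine this with (14) and let $\epsilon\to0$. ∎

### B.3 Proof of Theorem 2

**Step 1.** Let $\gamma_n(y)=y^ne^{-y}/n!$. If $\log y\sim\mathcal N(m,\sigma^2)$ under $Q$, then

$$
\mathrm{KL}(Q\|\gamma_n)=\log n!-(n+1)m+e^{m+\sigma^2/2}-\tfrac12\log(2\pi e\sigma^2).
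$$

The minimum occurs at $e^{m+\sigma^2/2}=n+1$ and $\sigma^2=1/(n+1)$. Hence $G_{\mathcal L}(\gamma_n)=r_n$.

**Step 2.** Cut at every internal node, so that the blocks are single edges. Let $\pi_n^S$ be the posterior of $y=Sq/\theta$ on an edge with $n$ changes. As in (10), inequality (3) gives

$$
\pi_n^S\ge c_{n,S}\gamma_n,\qquad c_{n,S}\ge(1-\theta)^{n+1},\qquad c_{n,S}\to1\text{ for fixed }n.
$$

The count $n$ converges in law to the geometric distribution $(1-\theta)\theta^n$ and has bounded second moment. By (4) and uniform integrability, $\mathbb E\,G_{\mathcal L}(\pi_n^S)\le\kappa_0/2+o(1)$. The entropy in (5) is $o(N)$ by Lemma 1. Summing over the $2N-3$ edges and using Proposition 1 proves the upper bound, with a model that ignores $z$.

**Step 3.** Choose $\nu$ as in Step 2 of Appendix B.2, with $N$ in place of $N/S$. Then $D=O(N)$ and $T=o(N)$, and Lemma 2 gives $\mathbb E_\nu|V^*|=o(N)$.

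Fix $n_0$ and $\epsilon\in(0,1)$. By Lemma 4, $\xi=(1-\epsilon)r_n\mathbf 1\{n\le n_0\}$ is a $\delta$-certificate for $\mathcal L$, for some $\delta>0$ and all large $S$. Lemma 6 yields

$$
D\ge2N\sum_{n\le n_0}(1-\theta)\theta^n\big(1-e^{-(1-\epsilon)r_n}\big)-o(N).
$$

For a known topology, the last factor in the sum may be replaced by $(1-\epsilon)r_n$. Let $n_0\to\infty$ and $\epsilon\to0$. ∎

### B.4 Proof of Theorem 3

Suppose the conclusion fails. Take $\nu(Y)=P(Y)$ and $A=1$ in Proposition 2. Along a subsequence this gives laws with $D+T=o(N)$. We extend them by $H$ as in Section A.4. Constants below may depend on $\lambda$.

**Step 1: one cherry.** A uniform topology is built by attaching each new leaf to a uniform edge. From four leaves onward, the number of cherries never decreases. It increases whenever the chosen edge is pendant and outside a cherry. With at least $N/2$ leaves and at most $N/20$ cherries, this has probability at least $0.4$. By a binomial tail bound, the final tree has at least $N/20$ cherries with probability at least $1-e^{-cN}$.

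By (2), this event has probability $1-o(1)$ under $\nu$. We may therefore fix topologies with at least $N/20$ cherries for which the conditional values $D_\tau,T_\tau$ are $o(N)$.

Cut at every internal node except the cherry nodes. Each cherry lies in a three-leaf block. Let $Z_b$ record the pairwise sums of the sequences in $W_b$. Under $P$, the $Z_b$ are independent and $P_{W_b}=P(q_b|Z_b)$. As in (13),

$$
D_\tau\ge\sum_b\Big[\mathrm{KL}\big(\nu(Z_b)\|P(Z_b)\big)+\mathbb E_\nu\mathrm{KL}\big(\nu(q_b|Y,Z_b)\|P(q_b|Z_b)\big)\Big].
$$

Hence, for some cherry, both this bracket and the mean divergence of $\nu(q_b|Y)$ from a product $Q_Y$ tend to zero. In particular, the law of $(Y,Z_b,q_b)$ is within $o(1)$ in TV of

$$
\nu^*=P(Z_b,q_b)\,\nu(Y|Z_b).
$$

Let $q_1,q_2$ be the pendant lengths of this cherry, and let $q_3$ be the third length in its block.

**Step 2: independence gives an accurate estimator.** Let $\hat d$ be the Jukes–Cantor distance between the two leaves, and let $\mathcal B=\{\hat d\le5\}$. Each of $Y$ and $Z_b$ determines $\hat d$. By the central limit theorem and the delta method, for some $c>0$ and every $u>0$,

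$$
\limsup P\big(\mathcal B,\ \sqrt S|q_1+q_2-\hat d|>u\big)\le2e^{-cu^2}.
$$

Let $\hat q(Y)$ be $\hat d$ minus a median of $q_2$ under $Q_Y$. Independence implies, for every $a>0$,

$$
Q_Y(|q_1-\hat q|>a)\le2Q_Y(|q_1+q_2-\hat d|>a).
$$

The two TV approximations from Step 1 now give

$$
\limsup\nu^*\big(\mathcal B,\ \sqrt S|q_1-\hat q|>u\big)\le4e^{-cu^2}. \tag{15}
$$

**Step 3: no such estimator exists.** Under $\nu^*$, $\hat q$ is a randomized estimator based on $Z_b$. Fix a large $u$. For $q_1,q_2\in[1,2]$, compare $q_b$ with

$$
q_b'=(q_1+3u/\sqrt S,\ q_2-3u/\sqrt S,\ q_3).
$$

With $s_i=e^{-4q_i/3}$, each column probability is a linear combination of $1$, $s_1s_2$, $s_1s_3$, $s_2s_3$ and $s_1s_2s_3$. For large $S$ it is bounded below by a positive constant at both parameters. The shift preserves $s_1s_2$, so it changes each probability by $O(us_3/\sqrt S)$. The divergence between the two laws of $Z_b$ is thus at most $Cu^2e^{-8q_3/3}$.

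If $q_3\ge\frac34\log u+C'$, their TV distance is at most $\frac12$. The intervals of radius $u/\sqrt S$ around the two values of $q_1$ are disjoint, so the two error probabilities sum to at least $\frac12$.

The shift preserves the prior density, and $P(\mathcal B^c,\ q_1+q_2\le4)\to0$. Integrating over these parameters gives

$$
\liminf\nu^*\big(\mathcal B,\ \sqrt S|q_1-\hat q|>u\big)\ge c'u^{-3\lambda/4}.
$$

For large $u$, this contradicts (15). ∎
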